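# Source elongation decides whether temporal feedback stabilises the orbit of a small Braitenberg vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braitenberg vehicle 3a is usually studied through a model expanded to first order in the distance between its sensors. The source is an equilibrium of that model, but the vehicle itself has none, because its two sensors cannot both be on the source. This paper asks whether it can stay there anyway, and what the contralateral feedback of the stimulus derivative proposed by Pequeño-Zurro, Shaikh and Rañó contributes. We use the unexpanded equations and smooth stimuli with a non-degenerate maximum.

Suppose first that the sensor distance equals the wheelbase. Without the temporal term, almost every bounded trajectory is recurrent. With a positive temporal gain, a sufficiently small vehicle has an exponentially stable orbit that pivots on the source, provided the axis ratio of the level curves at the source is below $(5+\sqrt{105})/8\approx1.906$. Above this value, almost no trajectory keeps a sensor within a certain fixed fraction of the wheelbase from the source. The threshold does not depend on the gain, the control function or the higher derivatives of the stimulus.

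For other sensor distances above half the wheelbase, we derive a stability index for the corresponding orbit of a small vehicle. For each fixed geometry this orbit is unstable at sufficiently elongated sources. For each source it is stable when the sensors are slightly more than half a wheelbase apart.

## I. Introduction

Braitenberg vehicle 3a [1] seeks a source by slowing each wheel as the stimulus on its side grows. Pequeño-Zurro, Shaikh and Rañó [2] added to each wheel a term proportional to the rate of change of the stimulus on the opposite side. They found that the vehicle then approaches the source faster and oscillates less. Their analysis expands the two readings about the midpoint of the sensors. Within a body length of the source, however, the discarded part of the forward speed is as large as the retained part. What the vehicle does after it arrives is therefore a separate question.

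The first-order model was developed by Rañó [3], who later described conditional stability, oscillations and periodic trajectories under parabolic stimuli [4]. Reinhardt and Miskin [5] showed that, in the limit of vanishing size and without a temporal term, the trajectories are light rays of a metric defined by the stimulus. Finite sensor distances appear in the constant-speed model of bilateral olfaction in [6], which has circular orbits around a spot source.

Orbits near a source are also familiar in extremum seeking. Cochran and Krstić [7] obtain them by periodic forcing of the turning rate, and Wang [8] uses an oscillatory torque to bring a lateral sensor towards the source. The mechanism closest to the one found here is that of Suttner and Krstić [9], whose vehicle spins under a constant torque and is pushed by an approximate derivative of its reading. All these controllers impose an excitation. In the vehicle of [2] the stimulus itself produces the rotation.

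This paper analyses the controller of [2] without the midpoint expansion. For a sensor distance equal to the wheelbase, we prove three results:

- Without the temporal term, the captured poses have measure zero (Theorem 1).
- With it, a circular source captures the vehicle from an explicit set of poses, under monotonicity conditions that hold near every non-degenerate maximum (Theorem 2).
- For a small vehicle and a general stimulus, stable pivoting ends at a sharp elongation threshold (Theorem 3).

Theorem 4 and its corollary treat small vehicles with other sensor distances. To our knowledge these questions have not been studied. The tools are classical: Poincaré's recurrence argument, the methods of LaSalle and Chetaev [10], second-order averaging [11] and the theory of Hill's equation [12]. Section II presents the model and its analysis, Section III gives examples, and Section IV concludes.

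## II. Finite-size model of Braitenberg vehicle 3a

Let $x\in\mathbb R^2$ be the midpoint of the sensors and $\theta$ the heading. Write $c=\cos\theta$, $s=\sin\theta$, $e=(c,s)$ and $n=(-s,c)$. The sensors are at $x_r=x-\frac\delta2n$ and $x_l=x+\frac\delta2n$. The wheelbase is $d$, and $k=\delta/d$.

The stimulus $S$ is smooth and has a unique global maximum at the origin, with negative definite Hessian. After a rotation,

$$S(x)=S(0)-\tfrac\sigma2q(x)+O(|x|^3),\qquad q(x)=x^TDx,\quad D=\operatorname{diag}(\lambda^2,1).$$

Here $\sigma>0$, and $\lambda\ge1$ is the *axis ratio* of the source. The control function $F$ is smooth, with $F'<0$ and $F(S(0))=0$. Thus $f=F\circ S$ is positive away from the origin, and its quadratic part is a positive multiple of $q$.

With subscripts denoting values at the sensors, the controller of [2] with gain $\alpha\ge0$ is

$$v_r=f_r+\alpha\dot S_l,\qquad v_l=f_l+\alpha\dot S_r.\tag{1}$$

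The vehicle obeys $\dot x=ve$ and $\dot\theta=\omega$, where $v=(v_r+v_l)/2$ and $\omega=(v_r-v_l)/d$. The wheel speeds in (1) may have either sign. Stability of a periodic orbit always means local orbital stability.

### A. From differential-algebraic to ordinary differential equations

The sensors have velocities $\dot x_r=(v+\frac\delta2\omega)e$ and $\dot x_l=(v-\frac\delta2\omega)e$. Put $g=\nabla S\cdot e$. Then (1) is a linear system for $(v,\omega)$, with determinant

$$-\tfrac d2\big[(1-\alpha g_l)(1+k\alpha g_r)+(1-\alpha g_r)(1+k\alpha g_l)\big].$$

We work where this determinant is non-zero. That is the case if $\max(1,k)\,\alpha|\nabla S|<1$ at both sensors, and in particular for a small vehicle near the source. When $\delta=d$,

$$\dot x_r=v_re,\quad \dot x_l=v_le,\qquad v_r=\frac{f_r+\alpha g_lf_l}{1-\alpha^2g_rg_l},\quad v_l=\frac{f_l+\alpha g_rf_r}{1-\alpha^2g_rg_l}.\tag{2}$$

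An equilibrium would require $f_r=f_l=0$, which is impossible. The nearest substitute is to turn about a sensor placed on the source. We call the two sets of poses $\{x_l=0\}$ and $\{x_r=0\}$ the *pivot circles*.

### B. Motion without the temporal term

Assume $\delta=d$ and $\alpha=0$. The pivot circles are then periodic orbits. Since $\partial_\theta x_r=\frac d2e=-\partial_\theta x_l$, the divergence of the vector field is

$$e\cdot\nabla v+\partial_\theta\omega=e\cdot\nabla f(x_r)+e\cdot\nabla f(x_l)=\frac{\mathrm d}{\mathrm dt}\log(f_rf_l).$$

Off the pivot circles, the flow $\phi_t$ therefore preserves the measure $\mathrm d\mu=\mathrm dx\,\mathrm d\theta/(f_rf_l)$. This measure is infinite near the circles, so Poincaré's theorem does not apply directly. We use instead that the flux into a thin tube around them tends to zero.

**Theorem 1.** *Let $\delta=d$ and $\alpha=0$. Almost every pose with a bounded forward trajectory returns arbitrarily close to itself at arbitrarily large times. In particular, for any $R$, the poses with $|x|>R$ whose trajectories eventually remain in $|x|\le R$ form a null set.*

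*Proof.* Fix a compact set $K$ of poses, and a ball $U$ whose closure misses the pivot circles. Let $A\subset U$ consist of the poses whose forward trajectories stay in $K$ and are outside $U$ at every positive integer time. The sets $\phi_j(A)$, $j\ge0$, are pairwise disjoint.

For small $\tau$, let $\chi$ be the function of $\min(|x_l|,|x_r|)$ that is $0$ below $\tau$, is $1$ above $2\tau$, and is linear in between. Where $\tau\le|x_l|\le2\tau$, we have $|\dot\chi|\le f_l/\tau$, and $f_r$ is bounded below. This region has volume $O(\tau^2)$, and the same holds with the sensors exchanged. Hence

$$\int|\dot\chi|\,\mathrm d\mu=O(\tau),\qquad \int_K\chi\,\mathrm d\mu<\infty.$$

By disjointness, $\int_A\chi\circ\phi_j\,\mathrm d\mu\to0$ as $j\to\infty$. Since $\chi=1$ on $A$,

$$\mu(A)\le\int_0^1\sum_{j\ge0}\int_{\phi_{t+j}(A)}|\dot\chi|\,\mathrm d\mu\,\mathrm dt=O(\tau).$$

Thus $A$ is null. Now let $U$ range over a countable base and $K$ over an exhaustion by compact sets. ∎

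### C. Motion under circular stimulus

Keep $\delta=d$, and assume that $S$ and $f$ are functions of $\rho=|x|^2$. Choose $R$ such that, on $0<\rho\le R^2$,

$$\alpha|\nabla S|<1,\qquad W:=-f^2\frac{\mathrm dS}{\mathrm d\rho}\ \text{ and }\ \frac f{\sqrt\rho}\ \text{ are strictly increasing}.\tag{3}$$

Every sufficiently small $R$ qualifies, because the maximum is non-degenerate. For $d<R$ define

$$I=\int_{\rho_l}^{\rho_r}\frac{\mathrm d\rho}f,\qquad I_R=\int_{(R-d)^2}^{R^2}\frac{\mathrm d\rho}f.$$

Put $a=x\cdot e$. At either sensor, $g=2a\,\mathrm dS/\mathrm d\rho$. Also $\dot\rho_r=2av_r$ and $\dot\rho_l=2av_l$. Equation (2) gives the exact identity

$$\dot I=2a\Big(\frac{v_r}{f_r}-\frac{v_l}{f_l}\Big)=\frac{4\alpha a^2\,(W_r-W_l)}{(1-\alpha^2g_rg_l)f_rf_l}.\tag{4}$$

**Theorem 2.** *Let $S$ be circularly symmetric, let (3) hold, and let $\delta=d<R$. Suppose that initially both sensors lie in $0<|x|<R$ and $|I|>I_R$. If $\alpha=0$, both sensors stay bounded away from the source. If $\alpha>0$, the initially nearer sensor converges to the source.*

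*Proof.* The quantities $I$ and $W_r-W_l$ have the same sign, so $|I|$ does not decrease while the sensors are in the disc. If the outer sensor reached radius $R$, the inner one would be at radius at least $R-d$, giving $|I|\le I_R$. Both sensors therefore stay in the disc.

The pivot circles are invariant, since $a=0$ on them. Moreover, $|I|\to\infty$ exactly when a sensor tends to the source. For $\alpha=0$, $I$ is constant, which proves the first claim.

Let $\alpha>0$, and suppose that $|I|$ stays bounded. By LaSalle's principle, the limit set contains a trajectory with $a\equiv0$ and $0<|I|<\infty$. On it, $g_r=g_l=0$. Writing $b_r=x_r\cdot n$ and $b_l=x_l\cdot n=b_r+d$, we get

$$0=\dot a=v_l+\omega b_l=(f_rb_l-f_lb_r)/d.$$

Since $a=0$, we have $|b_r|=\sqrt{\rho_r}$ and $|b_l|=\sqrt{\rho_l}$. Condition (3) now forces $\rho_r=\rho_l$, contradicting $I\ne0$. Hence $|I|\to\infty$, and the sign of $I$ never changes. ∎

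The captured set does not shrink to the source with the vehicle. As $d\to0$, $|I|/d\to2|x\cdot n|/f(x)$ and $I_R/d\to2R/f_R$, where $f_R$ is the value of $f$ at radius $R$. So Theorem 2 applies, for all small $d$, to any pose with $0<|x|<R$ and $|x\cdot n|/f(x)>R/f_R$.

### D. Motion under general stimulus

We keep $\delta=d$ and drop all symmetry assumptions. From now on, primes denote derivatives in $\theta$, and $\oint$ denotes integration over $0\le\theta\le2\pi$. Put $Q=q(n)=\lambda^2s^2+c^2$. We will use the elementary integrals

$$\oint\frac1Q=\frac{2\pi}\lambda,\quad \oint\frac1{Q^2}=\frac{\pi(1+\lambda^2)}{\lambda^3},\quad \oint\frac{c^4}Q=\frac{\pi(1+2\lambda)}{(1+\lambda)^2},\quad \oint\frac{s^4}Q=\frac{\pi(2+\lambda)}{\lambda(1+\lambda)^2}.\tag{5}$$

Let $z=x_l/d$, so that $x_r/d=z-n$, and let $\varrho=f_l/f_r$. For small $z$ and $d$, (2) gives $\omega>0$ and

$$z'=\ell e,\qquad \ell=\frac{v_l}{v_r-v_l}=\frac{\varrho+\alpha g_r}{1-\varrho-\alpha g_r+\alpha\varrho g_l}.$$

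With $\varepsilon=\alpha\sigma d$,

$$\varrho=\frac{q(z)}{q(z-n)}+O(d|z|^2),\qquad \alpha g_r=\varepsilon\,e^TD(n-z)+O(d^2).$$

The function $\ell$ extends smoothly to $d=0$. So does the return map $P$, which sends $z(0)$ to $z(2\pi)$.

Give $z$ weight one and $d$ weight two, and write $O_j$ for terms of weight at least $j$. Then $\ell=\ell_2+\ell_3+O_4$, where

$$\ell_2=\frac{q(z)}Q+\varepsilon\,e^TDn,\qquad \ell_3=\frac{2q(z)\,n^TDz}{Q^2}-\varepsilon\,e^TDz.$$

For fixed $z$, the function $\ell_2e$ has the periodic primitive $w=q(z)Y+\varepsilon\zeta$, where

$$Y=\Big(\int_0^\theta\frac cQ,\ \int_{\pi/2}^\theta\frac sQ\Big),\qquad \zeta=\frac{\lambda^2-1}3\,(c^3,-s^3).$$

The solution starting at $z$ is thus $z+w(\theta)-w(0)+O_3$. Substitute this into $\ell$. Since $\oint\ell_2e=0$ and $\oint e/Q=0$,

$$P(z)-z=\oint\Big(\ell_3+\frac{2w^TDz}Q\Big)e+O_4=-\pi\varepsilon Mz+C(z)+\mathcal R,\tag{6}$$

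where

$$M=\frac1\pi\oint e\Big(e-\frac{2\zeta}Q\Big)^TD,\qquad C(z)=2q(z)\oint\frac eQ\Big(\frac nQ+Y\Big)^TDz.$$

Taylor's theorem bounds the remainder:

$$\mathcal R=O(|z|^4+d|z|^2+d^2),\qquad \partial_z\mathcal R=O(|z|^3+d|z|+d^2).\tag{7}$$

By parity $M$ is diagonal, and (5) gives its entries:

$$\mu_1=\frac{\lambda^2(5+5\lambda-4\lambda^2)}{3(1+\lambda)},\qquad \mu_2=\frac{5\lambda^2+5\lambda-4}{3\lambda(1+\lambda)}.\tag{8}$$

The two parts of $M$ describe competing effects. The term $ee^T$ is gradient ascent: the outer sensor scans the stimulus and drives the inner wheel, much as in [9]. At an elongated source this scan also makes the inner sensor wobble by $\varepsilon\zeta$. The ordinary connection $F$ turns the wobble into a drift, which points outwards along the short axis. The entry $\mu_2$ is always positive, while $\mu_1$ changes sign at

$$\lambda_*=\frac{5+\sqrt{105}}8.$$

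Parity also gives $C(z)=q(z)(h_2z_2,\,h_1z_1)$, with

$$h_1=2\lambda^2\oint\frac sQ\Big(Y_1-\frac sQ\Big),\qquad h_2=2\oint\frac cQ\Big(\frac cQ+Y_2\Big).$$

If $\lambda>1$, then $Q$ increases on $(0,\pi/2)$, so $Y_1>s/Q$ and $-Y_2<c/Q$ there. The four quadrants contribute equally, and hence $h_1,h_2>0$.

**Theorem 3.** *Let $\delta=d$, $\alpha>0$ and $\lambda\ne\lambda_*$. There are $d_0,\eta_0>0$, depending on $S$, $F$ and $\alpha$, such that the following holds for $d<d_0$. The vehicle has a periodic orbit on which it turns once and $|x_l|=O(d^2)$. The multipliers of this orbit are*

$$1-\pi\alpha\sigma d\,\mu_i+O(d^2),\qquad i=1,2.$$

1. *If $\lambda<\lambda_*$, the orbit is exponentially stable.*
2. *If $\lambda>\lambda_*$, the orbit is a saddle. Every trajectory with $|x_l|\le\eta_0d$ for all large times lies on its stable manifold, so the initial poses of such trajectories form a null set.*

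*The same statements hold for the right sensor.*

*Proof.* Put $z=d\,\hat z$. By (6) and (7),

$$\frac{P(z)-z}{d^2}=-\pi\alpha\sigma M\hat z+\text{const}+O(d),$$

and this function is smooth in $(\hat z,d)$. Since $M$ is invertible, the implicit function theorem gives a fixed point $z_*=O(d)$. Along its orbit $z=O(d)$, and the Jacobian of $P$ at $z_*$ is $\mathrm{Id}-\pi\varepsilon M+O(d^2)$. This gives the multipliers, part 1 and the saddle property.

Now let $\lambda>\lambda_*$, so that $\mu_1<0<\mu_2$, and put $\xi=z-z_*$. Integrating the Jacobian from $z_*$ to $z$ and using (7), we get

$$P(z)-z=-\pi\varepsilon M\xi+C(\xi)+O\big((|\xi|+d)(|\xi|^2+d)|\xi|\big).$$

Let $V(\xi)=h_1\xi_1^2-h_2\xi_2^2+\kappa\xi_1\xi_2$. Then

$$\nabla V\cdot C(\xi)=\kappa\,q(\xi)(h_1\xi_1^2+h_2\xi_2^2),$$

$$-\nabla V\cdot M\xi=2h_1|\mu_1|\xi_1^2+2h_2\mu_2\xi_2^2-\kappa(\mu_1+\mu_2)\xi_1\xi_2.$$

Fix $\kappa>0$ so small that the second expression is positive definite. The increment of $V$ over one turn is $\nabla V\cdot(P(z)-z)+V(P(z)-z)$, and the last term is $O((|\xi|^2+d)^2|\xi|^2)$. For sufficiently small $\eta_0$ and $d_0$, the increment on $|z|\le\eta_0$ is therefore at least

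$$c_1(|\xi|^2+d)|\xi|^2,\qquad c_1>0.$$

If all late iterates lie in this disc, then $V$ is bounded along them, and so $\xi\to0$. The trajectory thus lies on the stable manifold of the saddle orbit. That manifold is a two-dimensional immersed submanifold of the three-dimensional pose space.

Reflecting the plane exchanges the sensors and preserves $\lambda$ and $\sigma$, which gives the last statement. ∎

### E. Other distances between the sensors

Now fix $k>1/2$ with $k\ne1$. Define

$$\gamma=1-\frac1k\in(-1,1),\qquad h=\sqrt{2k-1},\qquad r=\frac\delta{2h},\qquad m=\frac{Q'}{2Q},\qquad E=\frac{\lambda^2}{Q^2}.$$

Direct calculation gives

$$E+m^2+1=\frac{1+\lambda^2}Q,\quad m'=E-1-m^2,\quad m\frac{(sc)'}{sc}=E-1+m^2,\quad \oint Qm^2=\pi(\lambda-1)^2.\tag{9}$$

Let $p=-x\cdot n/r$. Using $\theta$ as time, we have $x=r(-pn+p'e)$ and $v/\omega=r(p+p'')$. With $y=p+mp'$, the values of $q$ at $x_r/r$ and $x_l/r$ are $Q[(y\pm h)^2+Ep'^2]$. In particular, $\omega>0$ when $(p,p')$ is near $(1,0)$ and $r$ is small.

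Equation (1) implies $v_lf_r-v_rf_l=\alpha(f_r\dot S_r-f_l\dot S_l)$. Dividing by $\omega$ gives

$$r(p+p'')(f_r-f_l)=\tfrac d2(f_r+f_l)+\alpha(f_rS_r'-f_lS_l').$$

Put $\epsilon=\alpha\sigma r/2$ and $\Psi=y(y^2+h^2+Ep'^2)$. Expanding in $r$,

$$p''=-p+H-\epsilon T+rN+O(r^2),\qquad H=\frac{y^2+h^2+Ep'^2}{2ky},\quad T=\frac{(Q^2\Psi)'}{Qy}.\tag{10}$$

In $T$ we replace $p''$ by $H-p$. The right side of (10) is then smooth in $(p,p',\theta,r)$. The term $N$ is linear in the cubic part of $f$, so it changes sign under $\theta\mapsto\theta+\pi$.

For $r=0$, the circle $p\equiv1$ solves (10), whatever the value of $\lambda$. The linearisation about it is $L\eta=0$, where

$$L=L_\gamma,\qquad L_\beta\eta=\eta''+\beta m\eta'+(1+\gamma)\eta.$$

The next lemma shows that the anisotropy never makes this linear equation unstable.

**Lemma.** *(a) For $-1\le\gamma<1$ and $\beta=\pm\gamma$, the first Dirichlet eigenvalue of $-L_\beta$ on $[0,\pi/2]$ is positive.*

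*(b) For $0<|\gamma|<1$, the monodromy of $L\eta=0$ over its period $\pi$ has eigenvalues $e^{\pm i\vartheta}$ with $0<\vartheta<\pi$.*

*Proof.* (a) For $\psi=sc\,Q^{\nu/2}$, (9) gives

$$L_\beta\psi/\psi=\gamma-3+(3\nu+\beta)(E-1)+(\nu+\beta)(1+\nu)m^2.\tag{11}$$

If $\beta\ge0$, take $\nu=-\beta$. The right side is then at most $\gamma+2|\gamma|-3<0$. If $\beta<0$, take $\nu=-\beta/3$, and it is at most $\gamma-3<0$. Pairing with the positive first eigenfunction, with weight $Q^{\beta/2}$, proves (a).

Consequently the Dirichlet problem is uniquely solvable and obeys the maximum principle. Also, no non-zero solution of $L_\beta\eta=0$ has two zeros in $[0,\pi/2]$.

(b) Let $\eta_1$ and $\eta_2$ solve $L\eta=0$ with data $(1,0)$ and $(0,1)$ at $\theta=0$. By (a), $\eta_2>0$ on $(0,\pi/2]$. The function $Q^{\gamma/2}\eta_1'$ is annihilated by $L_{-\gamma}$, vanishes at $0$ and has negative slope there. Hence $\eta_1'(\pi/2)<0$.

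The solution $\tilde\eta=\eta_2(\pi/2)\eta_1-\eta_1(\pi/2)\eta_2$ vanishes at $\pi/2$ and is positive on $[0,\pi/2)$. Since $Ls=\gamma\lambda^2s/Q$ and $Lc=\gamma c/Q$, Green's identity gives

$$-\lambda^\gamma\eta_2'(\tfrac\pi2)=\gamma\lambda^2\int_0^{\pi/2}Q^{\gamma/2-1}s\,\eta_2,\qquad -\eta_1(\tfrac\pi2)=\gamma\int_0^{\pi/2}Q^{\gamma/2-1}c\,\tilde\eta.$$

So $A=\eta_1\eta_2'$ and $B=-\eta_1'\eta_2$ are both positive at $\pi/2$. As $\eta_1$ is even and $\eta_2$ is odd, the monodromy from $-\pi/2$ to $\pi/2$ has determinant $1$ and trace $2(A-B)/(A+B)\in(-2,2)$. ∎

Stability is therefore decided by the corrections in $r$. For $-1\le\gamma<1$, let $u$ solve

$$Lu=-Q',\qquad u(0)=u(\pi/2)=0,$$

and extend it to an odd $\pi$-periodic solution. Define the index

$$\mathcal D(\gamma,\lambda)=\pi\big[1+\lambda^2+(2-\gamma)(\lambda-1)^2\big]+2\oint E'u.\tag{12}$$

Let $K_\lambda$ be the set of ratios $k>1/2$ for which $\vartheta=\pi/2$. This set is finite, because the trace of the monodromy is analytic in $\gamma\in\mathbb R$ and equals $-2$ at $\gamma=0$.

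**Theorem 4.** *Fix $S$, $F$, $\alpha>0$ and $k>1/2$ with $k\ne1$. For sufficiently small $d$, the vehicle has a periodic orbit within $O(d^2)$ of the circle $|x|=\delta/(2\sqrt{2k-1})$. The orbit is unstable if $\mathcal D<0$. It is exponentially stable if $\mathcal D>0$ and $k\notin K_\lambda$.*

*Proof.* At $r=0$, the multipliers over a full turn are $e^{\pm2i\vartheta}\ne1$, so the circle continues smoothly in $r$. On the circle, $T=4kQ'$. The continued solution is therefore

$$p=1+4k\epsilon u+r\tilde u+O(r^2),\qquad L\tilde u=N(1,0,\theta).$$

By uniqueness of periodic solutions, $\tilde u(\theta+\pi)=-\tilde u(\theta)$.

Let $\Pi$ be the product of the multipliers. By Liouville's formula, $\log\Pi$ is the integral along the orbit of the $p'$-derivative of the right side of (10). The first-order contributions of $N$ and $\tilde u$ change sign after half a turn, so they integrate to zero.

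For the contribution of $H$, put $p=1+\eta$. To first order in $\eta$,

$$\partial_{p'}H=-\gamma m+(1+\gamma)m(\eta+m\eta')+(1-\gamma)E\eta'.$$

For periodic $\eta$, integration by parts and (9) give

$$\oint mL\eta=\oint\big[(1+\gamma)m(\eta+m\eta')-E\eta'\big].\tag{13}$$

Take $\eta=4k\epsilon u$, and use $\oint m=0$, $mQ'=2Qm^2$ and $k(2-\gamma)=1+k$. Then

$$\oint\partial_{p'}H=-8k\epsilon\oint Qm^2+4(1+k)\epsilon\oint Eu'+O(r^2).$$

For the contribution of $T$, its first-order expansion about the circle is

$$T=4kQ'+4Q'(y-1)+2(1+k)Qy'.$$

On the circle, $\partial_{p'}y=m$ and $\partial_{p'}y'=1+m'-\gamma m^2$. Since $\oint Qm'=-2\oint Qm^2$,

$$\oint\partial_{p'}T=2(1+k)\oint Q+\big[8-2(1+k)(2+\gamma)\big]\oint Qm^2+O(r).$$

Combining the two contributions,

$$\log\Pi=-2(1+k)\epsilon\Big[\oint Q+(2-\gamma)\oint Qm^2-2\oint Eu'\Big]+O(r^2)=-(1+k)\alpha\sigma r\,\mathcal D+O(r^2).$$

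If $\mathcal D<0$, some multiplier lies outside the unit circle. If $k\notin K_\lambda$, the multipliers are non-real for small $r$, and both have modulus $\sqrt\Pi$. This is less than one when $\mathcal D>0$. ∎

The sign of the index can be found in several ranges without solving for $u$. Let $\lambda_{**}\approx2.169$ be the larger root of $\lambda+1/\lambda=(9+\sqrt{145})/8$.

**Corollary.** *In the setting of Theorem 4, with $d$ sufficiently small once the other data are fixed:*

1. *If $k>1$ and $\lambda>\lambda_{**}$, the orbit is unstable.*
2. *If $1/2<k<1$, $k\notin K_\lambda$ and $\lambda<\lambda_{**}$, it is exponentially stable.*
3. *For each $k$, it is unstable for all sufficiently large $\lambda$.*
4. *For each $\lambda$, it is exponentially stable for all $k>1/2$ sufficiently close to $1/2$.*

*Proof.* For $\gamma=0$, the Dirichlet solution is $u_0=Q'/3$. Using $Q''=2(1+\lambda^2)-4Q$ and (5), and writing $\Lambda=\lambda+1/\lambda$, we get

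$$2\oint E'u_0=-\frac{4\pi(\lambda^2-1)^2}{3\lambda},\qquad \mathcal D(0,\lambda)=\frac{\pi\lambda}3\,(4+9\Lambda-4\Lambda^2).$$

The last expression is positive for $1\le\lambda<\lambda_{**}$ and negative for $\lambda>\lambda_{**}$.

By (11) with $\nu=0$, we have $-L(u-u_0)=\gamma(E+m^2)u_0$. The maximum principle gives $\gamma(u-u_0)\ge0$ on $[0,\pi/2]$, where $E'\le0$. The four quadrants contribute equally to (12), so

$$\gamma\big[\mathcal D(\gamma,\lambda)-\mathcal D(0,\lambda)\big]\le0.$$

This proves parts 1 and 2, and part 3 for $k>1$.

For $-1<\gamma<0$, take $\psi=sc\,Q^{-\gamma/2}$. On $[0,\pi/2]$ we have $\psi\ge sc$, and (11) gives

$$-L\psi=(3-3\gamma+2\gamma E)\psi\le6\lambda^{-\gamma}sc.$$

Since $Q'=2(\lambda^2-1)sc$, the maximum principle yields $u\ge\frac13(\lambda^2-1)\lambda^\gamma\psi\ge\frac12\lambda^\gamma u_0$. Hence

$$\mathcal D\le5\pi\lambda^2-\tfrac{2\pi}3\lambda^{\gamma-1}(\lambda^2-1)^2.$$

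This is negative for large $\lambda$, because $3+\gamma>2$, which completes part 3.

At $\gamma=-1$, identity (13) with $\eta=u$ reads $\oint Eu'=2\oint Qm^2$. Therefore

$$\mathcal D(-1,\lambda)=\pi(1+\lambda^2)-\pi(\lambda-1)^2=2\pi\lambda>0.$$

By part (a) of the Lemma, $\mathcal D$ is continuous in $\gamma$ at $-1$. Since $K_\lambda$ is finite, part 4 follows. ∎

## III. Examples

The examples evaluate the formulas above and involve no numerical simulation. They use $S=\exp(-\lambda^2x_1^2-x_2^2)$ and $F(S)=1-S$, so that $\sigma=2$.

### A. Capture by a circular source

Let $\lambda=1$ and $\delta=d$. The function $W=e^{-\rho}(1-e^{-\rho})^2$ increases for $\rho\le\log3$. The function $f/\sqrt\rho$ increases while $e^\rho<1+2\rho$, which includes $0<\rho\le\log3$. Finally, $\max|\nabla S|=\sqrt{2/e}$. Theorem 2 therefore gives capture with $R=\sqrt{\log3}$, for any $d<R$ and any $0<\alpha<\sqrt{e/2}$.

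### B. Loss and recovery of stability

For $\delta=d$, equation (8) gives:

| $\lambda$ | $\mu_1$ | $\mu_2$ | Pivoting orbit for small $d$ |
|---|---|---|---|
| $1$ | $1$ | $1$ | stable |
| $3/2$ | $21/20$ | $59/45$ | stable |
| $2$ | $-4/9$ | $13/9$ | saddle |

A source twice as long as it is wide thus expels the inner sensor of a sufficiently small vehicle from almost every nearby pose, whichever positive gain has been fixed. However, $\mathcal D(0,2)=\pi>0$. Moving the sensors inwards to any fixed ratio $k\in(1/2,1)\setminus K_2$ therefore restores a stable orbit for small $d$.

The constants $\lambda_*$ and $\lambda_{**}$ differ because $k=1$ is a resonance. There the multipliers can be real and cross the unit circle separately. Indeed, $\mathcal D(0,\lambda)=\pi(\mu_1+\mu_2)$, so the separate calculations of Sections II-D and II-E give the same product of multipliers at $k=1$.

## IV. Conclusions and Future Work

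When the sensor distance equals the wheelbase, the temporal term is what makes capture possible: without it, almost every bounded trajectory returns to where it started. With it, a small vehicle pivots stably on sources with axis ratio below $(5+\sqrt{105})/8$, and almost never keeps a sensor at more elongated ones. Sensors slightly more than half a wheelbase apart restore stability at any given source, at the price of an orbit that is wide compared with the vehicle. These results complement those of [2], which concern the approach to the source.

The instability results are local. They do not exclude other attractors on which neither sensor stays close to the source, and they do not say where an expelled vehicle goes. We have not treated the borderline cases $\lambda=\lambda_*$ and $\mathcal D=0$, or stability at the resonant ratios $K_\lambda$. The size of the basins for non-circular stimuli, and the effect of filtering the derivative, also remain open.
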